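# Distributed DREM Estimation under Feedback: An $N^{-3/2}$ Error Floor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed estimation of a parameter of dimension $d\ge2$ under Gaussian noise, when the regressors are bounded and may depend on past measurements. Each of the $m$ sensors in a fixed neighborhood applies dynamic regressor extension and mixing (DREM), which combines at most $N$ consecutive measurements linearly into scalar equations. Under local persistent excitation (Local-PE), such schemes can be consistent for deterministic regressors. We ask how accurate the best of them is in closed loop. Suppose that a counter separates the windows and that the Local-PE level is attainable by $m-1$ sensors. For large $N$ and $k\ge N$, the smallest worst-case root-mean-square error at time $k$ is then of exact order $N^{-3/2}+k^{-1/2}$. At every higher excitation level the limiting error is exponentially small in $N$, so the threshold is sharp. With at least four sensors, and on a smaller range of excitation levels, the same $N^{-3/2}$ law holds for overlapping windows and diffusion strategies. An explicit algorithm attains the rate.

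## 1. Introduction

The DREM procedure of Aranovskiy et al. (2017) replaces a vector regression by one scalar regression for each unknown. Yan and Ishii (2023a) brought it to sensor networks with Gaussian noise. Each sensor mixes its own recent measurements, the neighbors fuse the results, and a counter keeps successive windows disjoint. Mean-square convergence follows from a Local-PE condition, which requires excitation of the neighborhood as a whole. Yan and Ishii (2023b) treat diffusion strategies with overlapping windows.

Feedback systems are one motivation for these excitation conditions. The convergence proofs, however, treat the regressors as deterministic. In closed loop, the weight given to a measurement depends on later regressors, and those may depend on the noise in that measurement. Least squares over the entire record remains consistent under persistent excitation (Lai and Wei, 1982), but averaging short windows need not be.

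Several works address related biases. Glushchenko and Lastochkin (2023, 2024) combine DREM with instrumental variables or annihilators, under additional conditions on the signals. Deshpande et al. (2018) debias adaptive regressions with causal weights. Khamaru et al. (2021) and Lin et al. (2023) give lower bounds for estimators that use the entire record. In short panels, feedback causes bias (Nickell, 1981) and can prevent identification of mean coefficients (Chamberlain, 2022; Lee, 2025); see Bonhomme (2025) for a survey. To our knowledge, the following question has not been considered:

*If the mixing and fusion weights are chosen in the best possible way, how accurate can distributed DREM with window length $N$ be under feedback?*

The answer depends on a feature specific to Local-PE: feedback can decide *which* sensor is excited. Normalize the regressors to norm at most one, so that each of the $m$ sensors supplies at most one unit of excitation per step. Let $q$ be the guaranteed total per step. For $d\ge2$, a fixed neighborhood, and DREM estimators that are linear in the measurements, we prove the following.

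1. With a counter and $q\le m-1$, the best worst-case limiting error is of order $N^{-3/2}$. For $q>m-1$, it is at most exponentially small in $N$.
2. The order $N^{-3/2}$ persists with overlapping windows and diffusion if $q\le(r-1)(p-1)$ for some integers $r,p\ge2$ with $rp\le m$. This includes all $q\le1$ when $m\ge4$.
3. Wherever the $N^{-3/2}$ law holds, a window of order $k^{1/3}$ is necessary and sufficient for worst-case mean-square error $O(1/k)$ at time $k$.

The main step is a martingale that moves excitation among the sensors. It yields a feedback law under which every scalar equation for the first unknown points, in conditional mean, to the same wrong value.

*Notations:* A prime denotes transposition, $x^\ell$ is the $\ell$-th entry of $x$, and $e_1,\dots,e_d$ is the standard basis. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\|X\|_{L^2}=(\mathbb E|X|^2)^{1/2}$.

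## 2. Problem Formulation

Fix a receiving sensor. Its in-neighborhood, including itself, is labeled $1,\dots,m$ and does not change with time. For diffusion strategies these labels denote the whole network. Sensor $j$ observes $\phi_j(k)\in\mathbb R^d$, where $d\ge2$, and
$$
y_j(k)=\theta'\phi_j(k)+v_j(k),\qquad k\ge1. \tag{1}
$$

We use the standard stochastic regression model of feedback. A *closed loop* consists of a parameter $\theta\in\mathbb R^d$ and processes satisfying (1), with a filtration $(\mathcal F_k)$ such that:

- each $\phi_j(k)$ is $\mathcal F_{k-1}$-measurable;
- $v(k)=(v_j(k))_j$ is $\mathcal F_k$-measurable, is independent of $\mathcal F_{k-1}$, and has law $\mathcal N(0,\sigma^2I_m)$, with $\sigma>0$.

Thus the regressors may be randomized functions of the past outputs of all sensors. The feedback law may depend on $\theta$, and the estimator does not know it.

## 3. Estimation Algorithm Design

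### 3.1 DREM with a finite window

For $k\ge d$, let $\Phi_j(k)$ have rows $\phi_j(k)',\dots,\phi_j(k-d+1)'$, and put $\delta_j(k)=\det\Phi_j(k)$. Standard DREM multiplies the corresponding measurements by $\operatorname{adj}\Phi_j(k)$. The $\ell$-th entry of the product is $\delta_j(k)\theta^\ell$ plus noise. We allow all weights that achieve such a decoupling.

**Definition 1.** A *mixed measurement* of sensor $j$ for entry $\ell$, on a time interval $\mathcal I$, is a sum $\sum_{t\in\mathcal I}w(t)y_j(t)$ such that
$$
\sum_{t\in\mathcal I}w(t)\phi_j(t)=g\,e_\ell \tag{2}
$$
for some gain $g\in\mathbb R$.

In a *DREM estimator with window $N$*, each $\hat\theta^\ell(k)$ is an offset $c$ plus a finite sum of mixed measurements for entry $\ell$. Their intervals lie in $[1,k]$ and contain at most $N$ instants. The offset and the weights may be any measurable functions of all regressors up to time $k$.

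The estimator *has a counter* if there are reset times $0=T_0<T_1<\cdots$, with gaps at most $N$, such that every interval used lies within one *epoch* $(T_{n-1},T_n]$. Whether $k$ is a reset time must be determined by the regressors up to time $k$.

Unrolling the recursion of Yan and Ishii (2023a) gives a DREM estimator with a counter. Its window is $d+H$, where $H$ is the excitation horizon in (6) below. Their diffusion algorithms (2023b), on deterministic graphs, are DREM estimators with window $d$. Definition 1 places no restriction on step sizes, gains or communication.

### 3.2 The proposed algorithm

Each sensor first accumulates enough excitation to form an accurate pilot estimate. It then builds a scalar equation with causal weights, and uses the pilot only to cancel a bounded remainder. Causal weights with a pilot correction are due to Deshpande et al. (2018). Here the target gain is released gradually, as excitation arrives.

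**Algorithm 1** (parameters $N$ and $K>0$). Divide time into epochs of length $N$, and number the instants of an epoch $t=1,\dots,N$.

1. Sensor $j$ computes $D_j(t)=\sum_{s=d}^t\delta_j(s)^2$. Let $\tau_j$ be the first $t$ with $D_j(t)\ge K$, or $\infty$ if there is none. The pilot $\check\theta_j$ is the least-squares estimate from its measurements at $1,\dots,\tau_j$, or zero if $\tau_j=\infty$.

2. Set $\gamma_j(t)=\delta_j(t)^2$ for $t>\tau_j$, and $\gamma_j(t)=0$ otherwise. Starting from $R_j(0)=0\in\mathbb R^{d\times d}$, compute
$$
\begin{aligned}
w_j(t)&=\big(R_j(t-1)+\gamma_j(t)I\big)\phi_j(t),\\
R_j(t)&=R_j(t-1)+\gamma_j(t)I-w_j(t)\phi_j(t)'.
\end{aligned}\tag{3}
$$

3. At the end of the epoch, transmit the $d+1$ numbers
$$
Y_j=\sum_{t=1}^Nw_j(t)y_j(t)+R_j(N)\check\theta_j,\qquad G_j=\sum_{t=1}^N\gamma_j(t). \tag{4}
$$

4. The receiver outputs the sum of all $Y_j$ received so far, divided by the sum of all $G_j$. It outputs zero while the latter sum vanishes.

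Summing (3) gives $\sum_tw_j(t)\phi_j(t)'=G_jI-R_j(N)$, and hence
$$
Y_j=G_j\theta+\sum_{t=1}^Nw_j(t)v_j(t)+R_j(N)(\check\theta_j-\theta). \tag{5}
$$
The vector $Y_j$ is linear in the measurements, and without noise it equals $G_j\theta$ for every $\theta$. Its entries therefore satisfy (2). So Algorithm 1 is a DREM estimator with window $N$ and a counter.

## 4. Performance Analysis

### 4.1 Local persistent excitation

We use the excitation condition of Yan and Ishii (2023a), with the regressor bound normalized to one.

**Assumption 1.** Almost surely, $|\phi_j(k)|\le1$ for all $j,k$, and
$$
\sum_{t=k}^{k+H-1}\sum_{j=1}^m\delta_j(t)^2\ge\omega\qquad\text{for all }k\ge d. \tag{6}
$$
Here $H$ is a fixed positive integer and $q:=\omega/H\in(0,m]$.

A closed loop satisfying Assumption 1 is called *admissible*. Hadamard's inequality gives $\delta_j(t)^2\le1$. If $q>m-1$, then (6) forces each sensor to be persistently excited by itself. If $q\le m-1$, any given sensor may be unexcited.

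Define
$$
\mathcal E_N(k)=\inf_{\hat\theta}\ \sup_{\text{admissible loops}}\|\hat\theta(k)-\theta\|_{L^2},
$$
where the infimum is over DREM estimators with window $N$. Let $\mathcal E_N^{\rm c}(k)\ge\mathcal E_N(k)$ be the same quantity for estimators with a counter.

### 4.2 Performance of the proposed algorithm

The first lemma concerns one sensor, whose index we omit. Inequality (7) is a version of Meany's (1969) inequality, and we include its proof.

**Lemma 1.** *Suppose $|\phi(t)|\le1$, and put $Q(t)=I-\phi(t)\phi(t)'$. For $s\le t$, let $D=\sum_{u=s+d-1}^t\delta(u)^2$. Then*
$$
\|Q(s)\cdots Q(t)\|\le \exp\Big(-\frac{D}{2d}\Big), \tag{7}
$$
$$
\sum_{u=s}^t\phi(u)\phi(u)'\succeq\frac{D}{\mathrm e\,d}\,I. \tag{8}
$$

*Proof.* Take $d$ consecutive regressors, numbered $1,\dots,d$, with determinant $\delta$. Put $\Psi_0=I$, $\Psi_i=Q(1)\cdots Q(i)$ and $a_i=\Psi_{i-1}\phi(i)$. Since $I-Q(i)^2\succeq\phi(i)\phi(i)'$,
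$$
I-\Psi_d\Psi_d'=\sum_{i=1}^d\Psi_{i-1}\big(I-Q(i)^2\big)\Psi_{i-1}'\succeq\sum_{i=1}^da_ia_i'.
$$
Each $a_i-\phi(i)$ lies in the span of the earlier regressors, so the last matrix has determinant $\delta^2$. The eigenvalues of $I-\Psi_d\Psi_d'$ thus have product at least $\delta^2$. They lie in $[0,1]$, so each is at least $\delta^2$. Hence $\|\Psi_d\|^2\le1-\delta^2\le\mathrm e^{-\delta^2}$.

The windows of length $d$ in $[s,t]$ split into $d$ families of disjoint windows. In one family the squared determinants sum to at least $D/d$. Since every $\|Q(u)\|\le1$, this proves (7).

The matrix $\Phi(u)'\Phi(u)$ has trace at most $d$. Any $d-1$ of its eigenvalues therefore have product at most $(d/(d-1))^{d-1}\le\mathrm e$. It follows that $\Phi(u)'\Phi(u)\succeq\delta(u)^2I/\mathrm e$. Summing over $u$ counts each regressor at most $d$ times, which proves (8). $\square$

**Theorem 1.** *Let $N\ge N_0:=4(d+H+m/q)$ and $K=qN/(2m)$. In every admissible closed loop and for every $k\ge N$, Algorithm 1 satisfies*
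$$
\|\hat\theta(k)-\theta\|_{L^2}\le\frac{23\,d\sqrt m\,\sigma}{q\sqrt k}+\frac{87\,d^2m^2\sigma}{q^2N^{3/2}}. \tag{9}
$$

*Proof.* We first bound the weights within one epoch. From (3),
$$
R_j(t)=\sum_{s=d}^t\gamma_j(s)Q_j(s)\cdots Q_j(t).
$$
Put $U_s=\sum_{u=s}^t\delta_j(u)^2$. Then $\gamma_j(s)\le U_s-U_{s+1}$, and the quantity $D$ in (7) is at least $U_s-d$. Hence
$$
\|R_j(t)\|\le\sqrt{\mathrm e}\sum_{s=d}^t(U_s-U_{s+1})\mathrm e^{-U_s/(2d)}
\le\sqrt{\mathrm e}\int_0^\infty\mathrm e^{-u/(2d)}du=2d\sqrt{\mathrm e}.
$$
As $d\ge2$, both $\|R_j(t)\|$ and $|w_j(t)|$ are at most $4d$.

Next consider the pilot. If $\tau_j=\infty$, then $R_j(N)=0$. Otherwise, (8) gives
$$
|\check\theta_j-\theta|\le\frac{\mathrm e\,d}{K}\Big|\sum_{t\le\tau_j\wedge N}\phi_j(t)v_j(t)\Big|.
$$
The sum is a stopped martingale with second moment at most $N\sigma^2$. Thus
$$
\|R_j(N)(\check\theta_j-\theta)\|_{L^2}\le\frac{8\mathrm e\,d^2m\sigma}{q\sqrt N}. \tag{10}
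$$

For the gains, $G_j\ge D_j(N)-K-1$ whether or not $\tau_j$ is finite. By (6), $\sum_jD_j(N)\ge q(N-d-H)$. Since $N\ge N_0$, every epoch satisfies
$$
\sum_jG_j\ge q(N-d-H)-qN/2-m\ge qN/4. \tag{11}
$$

Finally, sum (5) over the sensors and over $n=\lfloor k/N\rfloor$ epochs. The weights $w_j(t)$ are predictable, so the sum of the terms $w_j(t)v_j(t)$ has $L^2$ norm at most $4d\sigma\sqrt{mnN}$. The $mn$ remainders each satisfy (10). By (11), the denominator of the estimate is at least $qnN/4$. Using $nN\ge k/2$ gives (9). $\square$

### 4.3 Limits of estimators with a counter

A *pattern* is a random sequence $\eta(t)=(\phi_j(t),x_j(t))_j$ of regressors and auxiliary vectors in $\mathbb R^d$, each $\eta(t)$ taking finitely many values. Let $(\mathcal G_t)$ be its filtration. The pattern comes with reset times that are stopping times of this filtration and have gaps at most $N$. We require:

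- **(P1)** $|\phi_j(t)|\le1$, $\ x_j^1(t)=1$, $\ \phi_j(t)'x_j(t)=0$, and $\sum_j|x_j(t)|\le L$.
- **(P2)** If $s\le t$, and $s$ and $t+1$ lie in the same epoch, then
$$\phi_j(s)'\,\mathbb E[x_j(t+1)-x_j(t)\mid\mathcal G_t]=0.$$

The next lemma turns a pattern into a feedback law.

**Lemma 2.** *Given a pattern, any $\theta$, and $|b|\le\sigma/(6L\sqrt N)$, there is a closed loop in which $\eta$ has its prescribed law and*
$$
\mathbb E[v_j(t)\mid\mathcal G_k]=b\,\phi_j(t)'x_j(k\wedge T_n)
\quad\text{for }T_{n-1}<t\le k\wedge T_n. \tag{12}
$$

*Proof.* Start from a reference law $\mathbb P_0$ under which the pattern is independent of the Gaussian noise. Within epoch $n$, define recursively
$$
S_j(t)=\sum_{T_{n-1}<s<t}\phi_j(s)\xi_j(s),\qquad
\xi_j(t)=\frac{\operatorname{sgn}(v_j(t))\,\mathbf 1\{|S_j(t)|\le2\sqrt N\}}{\rho_j(t)},
$$
where $\rho_j(t)=\mathbb P_0(|S_j(t)|\le2\sqrt N\mid\mathcal G_t)$.

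We show by induction that $\rho_j(t)\ge1/2$. Given the pattern, the earlier $\xi_j(s)$ are martingale differences with variances $1/\rho_j(s)\le2$. Hence $\mathbb E_0[|S_j(t)|^2\mid\mathcal G_t]\le2N$, and Markov's inequality gives the claim. The sum $S_j$ stops changing once its norm exceeds $2\sqrt N$, so $|S_j(t)|\le2\sqrt N+2\le4\sqrt N$.

For $s,t\le k$ we also have
$$
\mathbb E_0[v_j(t)\xi_i(s)\mid\mathcal G_k]=\sigma\sqrt{2/\pi}\;\mathbf 1\{i=j,\ s=t\}. \tag{13}
$$
Indeed, different sensors are conditionally independent. At different times, the later noise supplies an independent factor of mean zero. In the remaining case, $\rho_j(t)$ cancels the probability of the indicator.

Put $\kappa=b\sqrt{\pi/2}/\sigma$ and
$$
f(t)=\kappa\sum_jx_j(t)'S_j(t)=\kappa\sum_j\sum_{T_{n-1}<s\le t}x_j(t)'\phi_j(s)\xi_j(s). \tag{14}
$$
The second equality uses $\phi_j(t)'x_j(t)=0$. By (P1), $|f(t)|\le\frac23\sqrt{\pi/2}<1$. Moreover, $f(t)$ involves only noise before time $t$, and it vanishes at the first instant of each epoch. Within an epoch,
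$$
f(t+1)-f(t)=\kappa\sum_j\big(x_j(t+1)-x_j(t)\big)'S_j(t+1).
$$
By (P2), this has $\mathbb P_0$-mean zero given $\mathcal G_t$ and $v(1),\dots,v(t)$.

We now define the feedback by a Doob transform. At the first instant of an epoch, draw $\eta$ with its original conditional probabilities. At any other instant $t+1$, multiply the original conditional probability of each candidate for $\eta(t+1)$ by
$$
\frac{1+f(t+1)}{1+f(t)}.
$$
The resulting numbers are positive and sum to one. They depend on the noise only through the past values $v_j(s)=y_j(s)-\theta'\phi_j(s)$. After drawing $\eta(t+1)$, draw a fresh Gaussian vector $v(t+1)$. This is a closed loop, with $\mathcal F_t$ generated by $\eta(1),\dots,\eta(t+1)$ and $v(1),\dots,v(t)$.

Up to time $k$, its density with respect to $\mathbb P_0$ telescopes to
$$
Z=\prod_{n:\,T_{n-1}<k}\big(1+f(k\wedge T_n)\big).
$$
Under $\mathbb P_0$ and given $\mathcal G_k$, the factors use disjoint blocks of noise. They are therefore independent, and each has mean one. Thus $\mathbb E_0[Z\mid\mathcal G_k]=1$, so the pattern keeps its law. For $t\le k$ in epoch $n$,
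$$
\mathbb E[v_j(t)\mid\mathcal G_k]=\mathbb E_0[v_j(t)Z\mid\mathcal G_k]=\mathbb E_0[v_j(t)f(k\wedge T_n)\mid\mathcal G_k].
$$
Substituting (13) and (14) proves (12). $\square$

It remains to find a well-excited pattern with small $L$. Excitation forces the directions $x_j$ to keep turning, while (P2) makes them behave as martingales. We reconcile the two by letting one randomly chosen sensor move outward at each turn.

**Lemma 3.** *For any group of $p\ge2$ sensors and any reset rule as in Definition 1, there is a pattern with $L=2pN$ such that, on every path,*
$$
\sum_{j=1}^p\delta_j(t)^2\ge p-1\qquad\text{for all }t\ge d. \tag{15}
$$

*Proof.* Write $x_j=e_1+z_je_2$, starting from $z_j=1$. If $t\equiv i\pmod d$ with $3\le i\le d$, leave all $z_j$ unchanged and set $\phi_j(t)=e_i$. Call the remaining times *planar*. At a planar time, update the $z_j$ and then set
$$
\phi_j(t)=\frac{z_je_1-e_2}{\sqrt{1+z_j^2}}.
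$$
To *flip* sensor $j$ means to replace $z_j$ by $-\operatorname{sgn}z_j$. The update is as follows.

- At the first planar time of an epoch, flip every sensor.
- At other planar times, let $A=\sum_j(1+|z_j|)$ and select sensor $j$ with probability $(1+|z_j|)/A$. Replace the selected $z_j$ by $(A-1)\operatorname{sgn}z_j$, and flip all other sensors.

In the second case, the updated value $z_j^+$ has conditional mean
$$
\operatorname{sgn}(z_j)\Big[\frac{1+|z_j|}{A}(A-1)-\Big(1-\frac{1+|z_j|}{A}\Big)\Big]=z_j.
$$
In the first case, $x_j$ changes along $e_2$, which is orthogonal to all earlier regressors of the epoch. This proves (P2).

Flipping every sensor sets $A=2p$, and each other update increases $A$ by exactly $2(p-1)$. Hence $\sum_j|x_j|\le A\le2pN$. The other parts of (P1) are immediate.

Any $d$ consecutive regressors consist of $e_3,\dots,e_d$ and two successive planar regressors. Their squared determinant is
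$$
\frac{(z_j-z_j^+)^2}{(1+z_j^2)(1+(z_j^+)^2)}.
$$
Let $h(u)=u/(1+u^2)$. A flip from modulus $u$ contributes $\frac12+h(u)$, which equals one for $u=1$. An outward move from modulus one to modulus $u$ contributes $\frac12-h(u)$.

At all times every $|z_j|$ is at least one, and at most one of them exceeds one. If at least $p-1$ sensors flip from modulus one, (15) follows. Otherwise, the selected sensor has modulus one and another sensor has modulus $\Lambda>1$. The sum in (15) is then
$$
(p-2)+\big(\tfrac12+h(\Lambda)\big)+\big(\tfrac12-h(A-1)\big)\ge p-1,
$$
because $A-1\ge\Lambda$ and $h$ decreases on $[1,\infty)$. $\square$

We can now state the main result.

**Theorem 2.**

*(i) Suppose $q\le m-1$. For every DREM estimator with window $N$ and a counter, there are two admissible closed loops whose mean-square errors have average at least $\sigma^2/(144m^2N^3)$ at every time. In particular,*
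$$
\mathcal E_N^{\rm c}(k)\ge\frac{\sigma}{12\,m\,N^{3/2}}\qquad\text{for all }k.
$$

*(ii) Suppose $q>m-1$ and $N\ge2(d+H)$. With $C$ depending only on $d,m,H,\omega$,*
$$
\limsup_{k\to\infty}\mathcal E_N^{\rm c}(k)\le C\sigma\exp\Big(-\frac{(q-m+1)N}{2d}\Big).
$$

*Proof.* (i) Since $q>0$, we have $m\ge2$. Apply Lemma 3 with $p=m$ and the estimator's reset rule. By (15), the pattern satisfies Assumption 1. Lemma 2 applies whenever $|b|\le b_0:=\sigma/(12mN^{3/2})$.

Consider a mixed measurement for the first entry, on an interval $\mathcal I$ in epoch $n$. Its weights are $\mathcal G_k$-measurable. By (2), (12) and $x_j^1=1$,
$$
\mathbb E\Big[\sum_{t\in\mathcal I}w(t)y_j(t)\,\Big|\,\mathcal G_k\Big]
=g\,e_1'\big(\theta+b\,x_j(k\wedge T_n)\big)=g(\theta^1+b). \tag{16}
$$
Summing over the mixed measurements, whose total gain we call $G$, gives
$$
\mathbb E[\hat\theta^1(k)\mid\mathcal G_k]=c+G(\theta^1+b). \tag{17}
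$$

Take the two loops with $b=\pm b_0$ and $\theta=-be_1$. Their conditional mean errors are $c+b_0$ and $c-b_0$. The pattern, and hence $c$, has the same law in both. By Jensen's inequality, the average of the two mean-square errors is at least $\mathbb E c^2+b_0^2\ge b_0^2$.

(ii) Here the debiasing construction of Deshpande et al. (2018) suffices. Put $q_*=q-m+1$ and use only sensor 1. In every epoch,
$$
D_1(N)\ge q_*(N-d-H)\ge q_*N/2.
$$
Run (3) and (4) with $\gamma_1(1)=1$ and all other $\gamma_1(t)=0$. Take the pilot to be least squares over the whole epoch. Then $G_1=1$, $|w_1(t)|\le1$ and $R_1(N)=Q_1(1)\cdots Q_1(N)$. By (5), (7) and (8), the average of $n$ messages has $L^2$ error at most
$$
\sigma\sqrt{\frac Nn}+\frac{2\mathrm e\,d\,\sigma}{q_*\sqrt N}\exp\Big(-\frac{q_*(N-d-H)}{2d}\Big).
$$
Let $n\to\infty$. $\square$

The special choice of $\theta$ in part (i) is unnecessary for an estimator that converges on noise-free data. In that case $c\to0$ and $G\to1$ along each path. By (17), the conditional mean of $\hat\theta^1(k)$ then tends to $\theta^1+b$ for every $\theta$.

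### 4.4 Overlapping windows and diffusion

Removing the counter enlarges the class considerably. For example, let $q>m-1$ and $N\ge d+H$. Any $N-1$ consecutive regressors of sensor 1 then span $\mathbb R^d$. A mixed measurement on a longer interval can be shortened by one instant, by subtracting a zero-gain mixed measurement on its last $N$ instants. By induction, the class contains least squares over that sensor's entire record, and so $\mathcal E_N(k)\to0$. Local-PE at lower levels prevents this.

**Theorem 3.** *Suppose $q\le(r-1)(p-1)$ for integers $r,p\ge2$ with $rp\le m$. Then, for all $N$ and $k$,*
$$
\mathcal E_N(k)\ge\frac{\sigma}{12\,m^{3/2}(N+d)^{3/2}}.
$$
*The same two admissible closed loops give this bound for every DREM estimator with window $N$ and at every time.*

*Proof.* Form $r$ teams of $p$ sensors, and give any remaining sensors zero regressors. Put $P=r(N+d)$. Team $i\in\{0,\dots,r-1\}$ has resets at the positive times congruent to $i(N+d)$ modulo $P$.

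Generate each team's pattern by Lemma 3, with $P$ in place of $N$. Then replace its regressors by zero during the $N$ instants after each positive reset time. This preserves (P1) and (P2). Apply Lemma 2 to the teams independently, with a common value
$$
b=\pm\frac{\sigma}{12\,p\,P^{3/2}}.
$$

A reset at time $T$ affects the team's determinants only at times $T+1,\dots,T+N+d-1$. These periods are disjoint for different teams. By (15), the total excitation at each time $t\ge d$ is at least $(r-1)(p-1)\ge q$. The loops are therefore admissible.

Within any interval of at most $N$ instants, the nonzero regressors of a given sensor belong to a single epoch. At times with zero regressor, the conditional mean of the noise is zero by (12). Hence (16) holds for every mixed measurement on such an interval. The remaining sensors contribute zero gain and zero conditional mean.

The argument following (17) now gives $\mathcal E_N(k)\ge|b|$. Finally, $p\,r^{3/2}\le m^{3/2}$. $\square$

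**Corollary 1.** *Let $k\ge N\ge N_0$. If $q\le m-1$, then*
$$
\mathcal E_N^{\rm c}(k)\asymp\sigma\big(N^{-3/2}+k^{-1/2}\big),
$$
*with constants depending only on $d,m,H,\omega$. Under the hypothesis of Theorem 3, the same holds for $\mathcal E_N(k)$. In both cases, the shortest window giving worst-case mean-square error $O(\sigma^2/k)$ at time $k$ has order $k^{1/3}$.*

*Proof.* By Theorems 1–3, only the lower bound of order $k^{-1/2}$ remains. Let every sensor cycle deterministically through $e_1,\dots,e_d$. This is admissible and provides at most $mk$ independent Gaussian observations of $\theta^1$. The minimax mean-square error for such a normal mean is at least $\sigma^2/(mk)$. $\square$

## 5. An Example

The feedback laws above are randomized and depend on $\theta$. For the algorithm of Yan and Ishii (2023a), a fixed relay already produces a bias, which can be computed exactly.

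Take $m=1$, $d=2$, and
$$
\phi(k)=\begin{cases}(1,\ 0)',&k\text{ odd},\\ \big(\operatorname{sgn}y(k-1),\ 1\big)'/\sqrt2,&k\text{ even}.\end{cases}
$$
Then $\delta(k)^2=1/2$, and the counter permits an update at every third step. With step size $0.7/k$ and normalization constant $\mu>0$, an update moves the estimate a fraction $\beta=0.7/((1+2\mu)k)$ toward the solution of the last two regression equations. The error in the second entry of that solution is
$$
\begin{cases}\sqrt2\,v(k)-\operatorname{sgn}(y(k-1))\,v(k-1),&k\text{ even},\\
\sqrt2\,v(k-1)-\operatorname{sgn}(y(k-2))\,v(k),&k\text{ odd}.\end{cases}
$$
These errors have means $2B$ and $0$, respectively, where
$$
B=-\frac{\sigma}{\sqrt{2\pi}}\exp\Big(-\frac{(\theta^1)^2}{2\sigma^2}\Big).
$$

Successive updates alternate in parity. Writing $B+a_n$ for the mean error before update $n$, we get $a_{n+1}=(1-\beta_n)a_n\pm\beta_nB$, with alternating signs. Pairing the steps leaves an input of size $O(n^{-2})$, while $\sum_n\beta_n=\infty$. Thus $a_n\to0$, and the limiting bias is $B$. At $\theta^1=0$ it is about $-0.40\,\sigma$. This does not conflict with the convergence theorem for deterministic regressors.

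## 6. Conclusion

For linear DREM estimators with a counter, Local-PE at level $q\le m-1$ entails a worst-case closed-loop error floor of order $N^{-3/2}$, and Algorithm 1 attains it. Above that level the floor is at most exponentially small. In the range of Theorem 3, neither overlapping windows nor diffusion improves the order. We have not determined the exact excitation threshold without a counter, and our lower bounds do not cover mixing rules that are nonlinear in the measurements.
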